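# Approximation–Smoothness Tradeoffs for Soft-Max Functions up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft-max function should select a nearly maximal option and should react slowly to changes in the values of the options. Epasto, Mahdian, Mirrokni and Zampetakis constructed a function, PLSoftMax, that never loses more than $\delta$ and has $(\ell_p,\ell_q)$-Lipschitz constant at most $\frac2\delta\min\{p+1,\frac q{q-1},\log d\}$. We determine the best possible Lipschitz constant up to an additive $O(1/\delta)$, uniformly in $p$, $q$ and the dimension $d$, for both *worst-case* and *expected* approximation. For $(\ell_\infty,\ell_1)$ the two answers are $(\ln d+O(1))/\delta$ and $(\frac12\ln d-\frac14\ln\ln d+O(1))/\delta$. The worst-case result combines a sharper analysis of PLSoftMax with a lower bound that holds for every pair of exponents. The expected result requires a new, rank-weighted soft-max function, which asymptotically beats the exponential mechanism by a factor of two for $(\ell_\infty,\ell_1)$.

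## 1 Introduction

A soft-max function turns the values of $d$ options into a probability distribution over those options. Such functions are used in classification, reinforcement learning and mechanism design. In each case one wants the selected value to be within $\delta$ of the maximum, either always or in expectation. One also wants the distribution to be a Lipschitz function of the values.

Epasto, Mahdian, Mirrokni and Zampetakis [EMMZ20] studied this tradeoff with inputs measured in $\ell_p$ and outputs in $\ell_q$. Their main result, Theorem 4.3, is the bound for PLSoftMax quoted in the abstract. Their Theorem 4.4 gives a lower bound of $\log_2 d/(4\delta)$ for $(p,q)=(\infty,1)$. For other pairs they note a lower bound of order $1/\delta$. This leaves three questions. Is the dependence on $p$ and $q$ necessary? What is the leading constant? How much does a worst-case guarantee cost, compared with a guarantee in expectation?

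We answer all three. Let $L^{\rm wc}_d(p,q)/\delta$ and $L^{\rm ex}_d(p,q)/\delta$ be the optimal Lipschitz constants under worst-case and expected $\delta$-approximation. Put

$$\frac1r=\max\Big\{\frac1q-\frac1p,\,0\Big\},\qquad \Lambda_r(t)=\Big(\sum_{1\le j\le t}j^{-r}\Big)^{1/r},\qquad \Lambda_\infty(t)=1 .$$

**Theorem 1.1.** *For all $d\ge2$ and $p,q\in[1,\infty]$,*

$$\big|L^{\rm wc}_d(p,q)-\Lambda_r(d)\big|\le3,\qquad \Big|L^{\rm ex}_d(p,q)-\tfrac12\Lambda_r\big(d/\sqrt{\ln d}\big)\Big|\le5 .$$

*In each case, one explicit piecewise linear function achieves the upper bound for all $p,q$ simultaneously.*

The table lists some special cases with $\delta=1$. The earlier upper bound in the second row is the classical one for the exponential mechanism. The other earlier bounds are from [EMMZ20].

| Setting | Earlier lower bound | Earlier upper bound | Optimal value |
|---|---|---|---|
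| $(\infty,1)$, worst case | $\frac14\log_2d$ | $2\log d$ | $\ln d+O(1)$ |
| $(\infty,1)$, expected | $\frac14\log_2d$ | $\ln d$ | $\frac12\ln d-\frac14\ln\ln d+O(1)$ |
| $(p,1)$, worst case, $d\to\infty$ | $\Omega(1)$ | $2(p+1)$ | $p-\ln p+O(1)$ |
| $(p,\frac p{p-1})$, worst case, $d\to\infty$ | $\Omega(1)$ | $2p$ | $\frac p2-\ln p+O(1)$ |

Thus a worst-case guarantee costs a factor $2+o(1)$ whenever $\Lambda_r(d)\to\infty$. When $\Lambda_r(d)$ stays bounded, Theorem 1.1 determines the optimum only up to a constant factor.

### 1.1 Related Work

The closest work is [EMMZ20], from which we take the model, the function PLSoftMax, and the use of symmetrization in lower bounds. Samakhoana and Grimmer [SG25] show that a convex, $\ell_\infty$-smooth overestimator of the maximum with smoothness constant $1$ has error at least about $0.8145\ln d$. They measure error in the value of a convex potential, whereas our functions need not be gradients. Goldberg, Fanti and Shah [GFS26] study expected loss for $p=q=1$ when $k$ of the $d$ options are selected. They show that an extension of sparsemax [MA16] is optimal within a factor $1-k/d$. For that pair of norms their result is sharper than ours.

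Several of our tools are classical. The upper bounds use Helmert's decomposition of a sum of squares and the logarithmic Hardy inequality. The worst-case lower bound was suggested by the jeep problem [Fin47]. The expected lower bound uses Stein's integration by parts [Ste81]. Related arguments appear in online learning [ALST14] and in lower bounds for private selection [SU17].

## 2 Definitions and Preliminaries

**Soft-max.** A soft-max function is a map $f:\mathbb R^d\to\Delta_{d-1}$, where $\Delta_{d-1}$ is the probability simplex. We write $\mathrm{Lip}_{p,q}(f)$ for the least $L$ with $\|f(x)-f(y)\|_q\le L\|x-y\|_p$ for all $x,y$.

**Approximation.** The *loss* of $f$ at $x$ is $\max_ix_i-\langle x,f(x)\rangle$. We call $f$ *$\delta$-approximate* if its loss is always at most $\delta$. We call it *$\delta$-approximate in the worst case* if $f_i(x)>0$ implies $x_i\ge\max_jx_j-\delta$.

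The quantities $L^{\rm ex}_d(p,q)$ and $L^{\rm wc}_d(p,q)$ are the infima of $\mathrm{Lip}_{p,q}(f)$ over these two classes with $\delta=1$. Replacing $f(x)$ by $f(x/\delta)$ multiplies the approximation parameter by $\delta$ and divides the Lipschitz constant by $\delta$.

**Harmonic sums.** A prime on an exponent denotes its Hölder conjugate. We write $H_n=\sum_{j\le n}1/j$, $\hat d=d/\sqrt{\ln d}$, and $I(t)=\int_1^ts^{-r}ds$. For $r<\infty$ and $t\ge1$,

$$I(t)\le\Lambda_r(t)^r\le I(t)+1. \tag{2.1}$$

Since $1/r'=\min\{1,1/p+1/q'\}$, we have $\frac12\min\{p,q'\}\le r'\le\min\{p,q'\}$. Moreover,

$$\tfrac1e\min\{r',\ln t\}\le\Lambda_r(t)\le\min\{r',H_{\lfloor t\rfloor}\}. \tag{2.2}$$

The upper bound follows from (2.1) and monotonicity of norms. For the lower bound, take $s=\min\{t,e^{r'}\}$ in the Hölder estimate $\ln s\le H_{\lfloor s\rfloor}\le s^{1/r'}\Lambda_r(s)$.

## 3 PLSoftMax: The Optimal Worst-Case Tradeoff

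### 3.1 A Rank-Weighted Construction

Both of our upper bounds come from one family of functions. Let $u^{(j)}\in\Delta_{d-1}$ be the uniform distribution on the first $j$ coordinates.

**Definition 3.1.** Fix weights $1\ge\psi_1\ge\dots\ge\psi_d>0$. For $x_1\ge\dots\ge x_d$, set

$$\tau_j=\sum_{i<j}\psi_i(x_i-x_{i+1})\quad(1\le j\le d),\qquad\tau_{d+1}=\infty,$$

$$w_j=\min\{\tau_{j+1},1\}-\min\{\tau_j,1\},\qquad F^\psi(x)=\sum_{j=1}^dw_ju^{(j)} .$$

For general $x$, sort the coordinates, apply this formula, and undo the sorting.

On the polyhedron where $x$ is sorted and $\tau_k\le1\le\tau_{k+1}$, the definition reads

$$F^\psi(x)=u^{(k)}+\sum_{j<k}\psi_j(x_j-x_{j+1})\big(u^{(j)}-u^{(k)}\big). \tag{3.1}$$

When $\psi\equiv1$, the matrix of (3.1) has first column $u^{(1)}-u^{(k)}$ and $j$-th column $u^{(j)}-u^{(j-1)}$ for $2\le j\le k$. Its other columns vanish. This is the soft-max matrix of [EMMZ20], so $\mathrm{PLSoftMax}^\delta(x)=F^{\mathbf 1}(x/\delta)$.

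**Lemma 3.2.** *$F^\psi$ is a well-defined soft-max function, and it is $(1/\psi_d)$-approximate in the worst case. For all $p,q$,*

$$\mathrm{Lip}_{p,q}(F^\psi)\le\big\|(\psi_j/j)_{j\le d}\big\|_r+3+2(\psi_1-\psi_d).$$

**Theorem 3.3.** *$\mathrm{PLSoftMax}^\delta$ is $\delta$-approximate in the worst case, and for all $p,q$,*

$$\mathrm{Lip}_{p,q}(\mathrm{PLSoftMax}^\delta)\le\frac1\delta\min\{\Lambda_r(d)+3,\ 2\Lambda_r(d)\}.$$

The second bound only uses the absolute values of the matrix entries. The first saves a factor of two by keeping the cancellation between them. The proofs are in Appendix A.

### 3.2 Lower Bound

**Theorem 3.4.** *If $f$ is $\delta$-approximate in the worst case, then $\mathrm{Lip}_{p,q}(f)\ge(\Lambda_r(d)-3)/\delta$ for all $p,q$.*

The proof, in Appendix B, moves the coordinates periodically through a chain of intervals that joins the maximum to the level $\delta$ below it. A symmetric soft-max function gives equal probabilities to two coordinates whenever they meet, and probability zero at the bottom of the chain. These constraints force the output to move quickly.

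## 4 WPLSoftMax: A Soft-Max Function for Expected Approximation

### 4.1 Construction of WPLSoftMax

For expected approximation, it pays to reduce the weights of the ranks close to $d$.

**Definition 4.1.** The *weighted piecewise linear soft-max* is $\mathrm{WPLSoftMax}^\delta(x)=F^\psi(x/(2\delta))$, where

$$\psi_j=1-\frac1{5+2\ln(d/j)} .$$

It can be evaluated with one sort and $O(d)$ further operations. The next theorem is proved in Appendix C.

**Theorem 4.2.** *Let $\delta>0$.*

1. *$\mathrm{WPLSoftMax}^\delta$ is $\delta$-approximate, and it is $\frac52\delta$-approximate in the worst case.*
2. *For all $p,q$, its $(\ell_p,\ell_q)$-Lipschitz constant is at most $(\frac12\Lambda_r(\hat d)+3)/\delta$.*

### 4.2 Lower Bound and Comparison with Earlier Functions

**Theorem 4.3.** *If $f$ is $\delta$-approximate, then $\mathrm{Lip}_{p,q}(f)\ge(\frac12\Lambda_r(\hat d)-5)/\delta$ for all $p,q$.*

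Theorems 3.3, 3.4, 4.2 and 4.3 together give Theorem 1.1. They also show that the order of the bound in [EMMZ20] is necessary throughout the parameter range.

**Corollary 4.4.** *Both $L_d^{\rm ex}(p,q)$ and $L_d^{\rm wc}(p,q)$ are within absolute constant factors of $\min\{p,q',\ln d\}$.*

Finally, Theorem 4.2 cannot be obtained by tuning PLSoftMax or the exponential mechanism $f_i(x)\propto e^{\lambda x_i}$.

**Proposition 4.5.** *A $\delta$-approximate exponential mechanism has $\mathrm{Lip}_{\infty,1}\ge(1-o(1))\ln d/\delta$ as $d\to\infty$. If $\mathrm{PLSoftMax}^t$ is $\delta$-approximate, then it has $\mathrm{Lip}_{\infty,1}\ge(\frac12H_d-6)/\delta$.*

The statements of this subsection are proved in Appendix D.

## References

[ALST14] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[EMMZ20] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS, 2020. arXiv:2010.11450.

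[Fin47] N. J. Fine. The jeep problem. *American Mathematical Monthly* 54, 1947.

[GFS26] A. Goldberg, G. Fanti and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

[MA16] A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. ICML, 2016.

[SG25] T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

[SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

## A Smoothness of the Rank-Weighted Functions

### A.1 Proof of Lemma 3.2

**Validity and approximation.** The $w_j$ are nonnegative and sum to $1$. If $x_j=x_{j+1}$ then $w_j=0$, so the output does not depend on how ties are broken. For sorted $x$, the inequality $F^\psi_i(x)>0$ requires $\tau_i<1$, and hence $\psi_d(x_1-x_i)<1$.

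**Reduction to one piece.** The closed polyhedra in (3.1) and their permuted copies form a finite cover of $\mathbb R^d$. Every segment therefore splits into finitely many closed subsegments, each inside one polyhedron. So it suffices to bound $\langle\eta,Jv\rangle$, where $J$ is the matrix of (3.1), $\|v\|_p\le1$ and $\|\eta\|_{q'}\le1$.

Let $\bar\eta_j=(\eta_1+\dots+\eta_j)/j$. Summation by parts gives

$$\langle\eta,Jv\rangle=\sum_{j=2}^k\psi_j(\bar\eta_j-\bar\eta_{j-1})v_j+\psi_1(\bar\eta_1-\bar\eta_k)v_1-\sum_{j=2}^k(\psi_{j-1}-\psi_j)(\bar\eta_{j-1}-\bar\eta_k)v_j .$$

Since $|v_j|,|\bar\eta_j|\le1$, the last two terms contribute at most $2+2(\psi_1-\psi_d)$. Call the first sum $S$.

**The case $q\le2\le p$.** Assume $r<\infty$; the remaining point $p=q=2$ follows by continuity of the norms. For $j\ge2$ put $z_j=\sqrt{j(j-1)}\,(\bar\eta_j-\bar\eta_{j-1})$. Expanding $\eta_j=j\bar\eta_j-(j-1)\bar\eta_{j-1}$ gives Helmert's identity

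$$z_j^2=\eta_j^2+(j-1)\bar\eta_{j-1}^2-j\bar\eta_j^2 .$$

Hence $\sum_{j=2}^nz_j^2\le\sum_{j=1}^n\eta_j^2$ for every $n$. By Abel summation, this inequality persists when any nonnegative nonincreasing weights are inserted on both sides.

Let $g_1=\psi_1$ and $g_j=\psi_j/\sqrt{j(j-1)}$ for $2\le j\le d$. This sequence is nonincreasing. The numbers $\alpha=r(1-2/q')$ and $\beta=r(1-2/p)$ are nonnegative and sum to $2$. Cauchy–Schwarz, the weighted inequality above, and Hölder's inequality give

$$|S|=\Big|\sum_{j=2}^kg_jz_jv_j\Big|\le\Big(\sum_{j=1}^kg_j^\alpha\eta_j^2\Big)^{1/2}\Big(\sum_{j=1}^kg_j^\beta v_j^2\Big)^{1/2}\le\|g\|_r^{\alpha/2}\|g\|_r^{\beta/2}=\|g\|_r .$$

By the AM–GM inequality, $0\le g_j-\psi_j/j\le\frac12\big(\frac1{j-1}-\frac1j\big)$ for $j\ge2$. Thus $\|g\|_r\le\|(\psi_j/j)\|_r+\frac12$. This proves the lemma in the present case, with $5/2$ in place of $3$.

**The other cases.** Replace $p$ by $\max\{p,2\}$ and $q$ by $\min\{q,2\}$. This can only increase the Lipschitz constant. One of the new exponents equals $2$, so the new value $\tilde r$ of $r$ is at least $2$. The previous case now finishes the proof, because

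$$\|(\psi_j/j)\|_{\tilde r}\le\psi_1\pi/\sqrt6\le\psi_1+\tfrac12\le\|(\psi_j/j)\|_r+\tfrac12 .\qquad\square$$

### A.2 Proof of Theorem 3.3

By scaling, take $\delta=1$. Lemma 3.2 gives everything except the bound $2\Lambda_r(d)$.

For $\psi\equiv1$, the matrix $J$ has zero row and column sums, nonpositive off-diagonal entries, and $J_{ii}\le1/i$. So its $i$-th row and its $i$-th column both have $\ell_1$ norm at most $2/i$.

Suppose $1<q\le p<\infty$. Then $s=q'/r'$ and $t=p/r'$ are conjugate exponents. For $\|\eta\|_{q'},\|v\|_p\le1$, the inequalities of Young and Hölder give

$$\sum_{i,j}|J_{ij}\eta_iv_j|\le\frac1s\sum_i\frac{2|\eta_i|^s}i+\frac1t\sum_j\frac{2|v_j|^t}j\le2\Lambda_r(d).$$

Continuity extends this to all $q\le p$. The case $q>p$ follows from the case $q=p$. $\square$

## B Proof of the Worst-Case Lower Bound

We prove Theorem 3.4. Take $\delta=1$ and suppose $L=\mathrm{Lip}_{p,q}(f)<\infty$. We may assume $r<\infty$ and $d\ge8$, since otherwise $\Lambda_r(d)<3$.

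Replace $f$ by the average of $P^{-1}f(Px)$ over all permutation matrices $P$. This preserves the approximation guarantee and the Lipschitz bound. Now

$$x_i=x_j\ \Rightarrow\ f_i(x)=f_j(x),\qquad x_i\le\max_jx_j-1\ \Rightarrow\ f_i(x)=0, \tag{B.1}$$

where the boundary case of the second implication follows by continuity.

### B.1 A Periodic Family of Inputs

Let $N_k=k(k+2)$, and let $K\ge2$ be the largest integer with $N_K\le d$. For $1\le k\le K$, the block $B_k=\{N_{k-1}+1,\dots,N_k\}$ has $2k+1$ elements. Put

$$n_k=2k-1,\qquad\kappa_k=\frac{N_k-1}{n_k}\ge1 .$$

Fix heights $1=z_0>z_1>\dots>z_K=0$, to be chosen later, and let $h_k=z_{k-1}-z_k$. For a vector of phases $\phi\in(\mathbb R/\mathbb Z)^K$, define $x(\phi)$ by giving the coordinates of $B_k$ the following values:

- one *upper anchor* has value $z_{k-1}$;
- one *lower anchor* has value $z_k$;
- the $n_k$ *shuttles* have values $z_k+2h_k\operatorname{dist}(\phi_k-j/n_k,\mathbb Z)$, for $0\le j<n_k$.

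Coordinates beyond $N_K$ have value $0$. Write $\Phi(\phi)=f(x(\phi))$. Let $U_k$ and $V_k$ be the components of $\Phi$ at the upper and lower anchors of $B_k$, and set

$$T_k=N_{k-1}U_k+\sum_{i\in B_k}\Phi_i-N_kV_k .$$

By (B.1), we have $V_k=U_{k+1}$ for $k<K$, $V_K=0$, and $\Phi_i=0$ for $i>N_K$. Since $N_0=0$, telescoping gives

$$\sum_{k=1}^KT_k=1 . \tag{B.2}$$

Below, expectations are over uniform $\phi$, and $\partial_k=\partial/\partial\phi_k$. The map $\Phi$ is Lipschitz, so it is differentiable almost everywhere.

**Lemma B.1.** *For each $k$ there are functions $\eta_i$, $i\in B_k$, depending only on $\phi_k$, such that $|\eta_i|\le\kappa_k/2$ and*

$$\mathbb E\,T_k=\mathbb E\sum_{i\in B_k}\eta_i\,\partial_k\Phi_i .$$

*Proof.* Fix the other phases, write $t=\phi_k$, and drop the index $k$ from $T,U,V,n,\kappa$. Let $g_j(t)$ be the probability of shuttle $j$. Since $n\kappa=N_k-1$ and $n(\kappa-1)=N_{k-1}+1$,

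$$T=\sum_{j=0}^{n-1}\big[(\kappa-1)(U-g_j)+\kappa(g_j-V)\big].$$

Let $\sigma(t)=t-\lfloor t\rfloor-\frac12$. If $g$ is a $1$-periodic Lipschitz function with $g(a)=0$, integration by parts gives

$$\int_0^1g(t)\,dt=-\int_0^1\sigma(t-a)g'(t)\,dt .$$

By (B.1), $g_j=V$ at $t=j/n$, and $g_j=U$ at $t=j/n+\frac12$. Put $\sigma_j^-=\sigma(t-j/n)$ and $\sigma_j^+=\sigma(t-j/n-\frac12)$. Then

$$\int_0^1T\,dt=\sum_j\int_0^1\big[(\kappa-1)\sigma_j^+(g_j'-U')+\kappa\sigma_j^-(V'-g_j')\big]dt .$$

We take the coefficients of $U'$, $V'$ and $g_j'$ as the functions $\eta_i$. Hermite's identity $\sum_{j=0}^{n-1}\sigma(t-j/n)=\sigma(nt)$ shows that the coefficients of $U'$ and $V'$ have absolute value at most $\kappa/2$. The coefficient of $g_j'$ is $(\kappa-1)(\sigma_j^+-\sigma_j^-)-\sigma_j^-$. It obeys the same bound, because $|\sigma_j^+-\sigma_j^-|=\frac12$. Integrating over the other phases completes the proof. $\square$

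### B.2 Choice of Heights and Speeds

Define $b\in\mathbb R^d$ by $b_i=1/((2k+1)\kappa_k)$ for $i\in B_k$, and $b_i=0$ for $i>N_K$. Then $\mu_i=(b_i/\|b\|_r)^r$ defines a probability vector that is constant on each block. Choose the lengths $h_k$ and speeds $\omega_k>0$ by

$$h_k=(2k+1)\mu_i,\qquad 2h_k\omega_k=\mu_i^{1/p}\qquad(i\in B_k).$$

The lengths sum to $1$, as required. Also $\|x(\phi+t\omega)-x(\phi)\|_p\le|t|$. Hence the directional derivative $\dot\Phi=\sum_l\omega_l\partial_l\Phi$ satisfies $\|\dot\Phi\|_q\le L$ almost everywhere.

Set $\xi_i=\eta_i/\omega_k$ for $i\in B_k$, and $\xi_i=0$ for $i>N_K$. Since $1/p+1/r=1/q$, for $i\in B_k$ we have

$$|\xi_i|\le\frac{\kappa_k}{2\omega_k}=\kappa_kh_k\mu_i^{-1/p}=\frac{\mu_i^{1-1/p}}{b_i}=\frac{\mu_i^{1/q'}}{\|b\|_r}.$$

Thus $\|\xi\|_{q'}\le1/\|b\|_r$.

For $i\in B_k$ and $l\ne k$, the function $\eta_i$ does not depend on $\phi_l$, so periodicity gives $\mathbb E[\eta_i\partial_l\Phi_i]=0$. Therefore (B.2) and Lemma B.1 yield

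$$1=\sum_k\mathbb E\,T_k=\mathbb E\langle\xi,\dot\Phi\rangle\le L/\|b\|_r . \tag{B.3}$$

It remains to estimate $\|b\|_r$. For $i\in B_k$ we have $b_i\le1/N_k\le1/i$, because $2N_k\ge2k+1$. The triangle inequality then gives

$$\Lambda_r(d)-\|b\|_r\le\sum_{i\le d}(1/i-b_i)=H_d-\|b\|_1 .$$

Now $\|b\|_1=\sum_{k\le K}\frac{2k-1}{k(k+2)-1}$. Replacing each denominator by $k(k+2)$ lowers every term, and lowers the first two by $\frac16+\frac3{56}>\frac15$ in total. So

$$\|b\|_1\ge\frac15+\sum_{k=1}^K\Big(\frac5{2(k+2)}-\frac1{2k}\Big)\ge2H_{K+2}-3.55 .$$

On the other hand, $d<(K+2)^2$, and $H_n-\ln n>0.57$ for all $n$. Hence

$$H_d\le H_{K+2}+\ln(K+2)\le2H_{K+2}-0.57 .$$

So $H_d-\|b\|_1<3$, and (B.3) gives $L\ge\|b\|_r\ge\Lambda_r(d)-3$. $\square$

## C Analysis of WPLSoftMax

### C.1 A Formula for the Loss

Let $\psi$ be any weights as in Definition 3.1. Fix a sorted $x$ and write $f=F^\psi(x)$, so that $f_1\ge\dots\ge f_d$. Define $G(i)=\sum_{l>i}f_l$ for $i=0,\dots,d$, and interpolate linearly on $[0,d]$. Then $G(0)=1$, $G(d)=0$, and $G'=-f_i$ on $(i-1,i)$.

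The loss at $x$ is $R=\sum_{i<d}(x_i-x_{i+1})G(i)$. If $G(i)>0$, then $\tau_{i+1}<1$, and so $\psi_i(x_i-x_{i+1})=w_i=i(f_i-f_{i+1})$. Therefore

$$R=\sum_{i=1}^{d-1}\frac i{\psi_i}\,G(i)(f_i-f_{i+1}). \tag{C.1}$$

For any Lipschitz function $Q$ with $Q(0)=0$, summation by parts gives

$$\sum_{i=1}^{d-1}Q(i)G(i)(f_i-f_{i+1})=-\int_0^d(QG)'G'=-\int_0^dQG'^2-\int_0^dQ'GG' . \tag{C.2}$$

### C.2 Proof of Theorem 4.2

We work with $F^\psi$, which is the case $\delta=\frac12$.

**Proof of 1.** Since $\psi_d=4/5$, the worst-case claim follows from Lemma 3.2. For the expected loss, put

$$y(s)=1+\ln(d/s),\qquad Q(t)=t+\int_0^t\frac{ds}{2y(s)} .$$

The mean of $y$ over $(0,i)$ is $y(i)+1$. By Jensen's inequality,

$$Q(i)\ge i\Big(1+\frac1{2(y(i)+1)}\Big)=\frac i{\psi_i}.$$

We combine (C.1) and (C.2), using $G(i)(f_i-f_{i+1})\ge0$, $Q(s)\ge s$ and $-\int_0^dGG'=\frac12$. This gives

$$R\le\frac12-\int_0^dsG'^2\,ds-\int_0^d\frac{GG'}{2y}\,ds .$$

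We now complete a square, as in the usual proof of the logarithmic Hardy inequality. We have $(1/y)'=1/(sy^2)$, which is integrable on $(0,d)$, and $G^2/y$ vanishes at both endpoints. Hence $\int_0^d\frac{G^2}{4sy^2}=-\int_0^d\frac{GG'}{2y}$, and

$$\int_0^dsG'^2\,ds+\int_0^d\frac{GG'}{2y}\,ds=\int_0^ds\Big(G'+\frac G{2sy}\Big)^2ds\ge0 .$$

Thus $R\le\frac12$.

**Proof of 2.** We claim that

$$\|(\psi_j/j)_{j\le d}\|_r\le\Lambda_r(\hat d)+2. \tag{C.3}$$

Since $\psi_1-\psi_d\le\frac15$, Lemma 3.2 then gives $\mathrm{Lip}_{p,q}(F^\psi)\le\Lambda_r(\hat d)+6$, as required.

The claim is immediate if $r=\infty$ or $d=2$. Otherwise put $\varepsilon=r-1\ge0$ and $Y=\ln d>1$. Using $\psi_j^r\le\psi_j$ and comparing a decreasing sum with an integral,

$$\sum_{j\le d}(\psi_j/j)^r\le1+I(d)-\int_1^d\frac{s^{-r}\,ds}{5+2\ln(d/s)}\le1+I(d)-\frac{d^{-\varepsilon}}2\ln\Big(1+\frac{2Y}5\Big).$$

Here $\ln(1+2Y/5)\ge\ln Y-1$. Also $I(d)-I(\hat d)\le\hat d^{-\varepsilon}\ln(d/\hat d)=\frac12\hat d^{-\varepsilon}\ln Y$. So the sum is at most

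$$I(\hat d)+\tfrac32+\tfrac12\big(\hat d^{-\varepsilon}-d^{-\varepsilon}\big)\ln Y .$$

To bound the last term, note that $\hat d^{-\varepsilon}-d^{-\varepsilon}\le\frac12\varepsilon\hat d^{-\varepsilon}\ln Y$ and $\varepsilon\hat d^{-\varepsilon}\le1/(e\ln\hat d)\le2/(eY)$. The term is therefore at most $(\ln Y)^2/(2eY)\le\frac12$. By (2.1), the sum is at most $\Lambda_r(\hat d)^r+2$. Taking $r$-th roots proves (C.3). $\square$

## D Proofs of the Lower Bounds in Section 4.2

### D.1 Proof of Theorem 4.3

Let $f$ be $1$-approximate, with $L=\mathrm{Lip}_{p,q}(f)<\infty$. The case $r=\infty$ is trivial. The case $r=1$, that is $(p,q)=(\infty,1)$, follows from the others by letting $p\to\infty$ in $\mathrm{Lip}_{\infty,1}(f)\ge\mathrm{Lip}_{p,1}(f)$. So assume $1<r<\infty$, and put

$$\varepsilon=r-1,\qquad n=\hat d^{\,1/(1+\varepsilon/2)},\qquad A=I(n)=\frac{1-n^{-\varepsilon}}\varepsilon .$$

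We have $I(\hat d)-A\le n^{-\varepsilon}\ln(\hat d/n)=\frac12n^{-\varepsilon}\varepsilon\ln n\le1$. By (2.1),

$$\Lambda_r(\hat d)\le(A+2)^{1/r}\le A^{1/r}+2 .$$

It therefore suffices to prove $L\ge\frac12A^{1/r}-4$. We may assume $A\ge4$. Then $\varepsilon\le1/A\le\frac14$, $d\ge3$, and $A\le\ln n\le\ln d$.

**A random input.** Let $a=\sqrt{n^\varepsilon A}\ge2$ and $N=\lceil na\rceil$. Since $na=\hat d\sqrt A\le d$, we have $N\le d$. Consider the truncated Student density

$$\rho(s)=\frac{c(s)^{-r'}}Z\quad(|s|\le a),\qquad c(s)=1+\varepsilon s^2,$$

where $Z$ is the normalizing constant. Note that $c(a)=n^\varepsilon$ and $\varepsilon r'=r$. Bernoulli's inequality and $1+t\le e^t$ give $1+s^2\le c(s)^{r'}\le e^{2s^2}$. Hence, using Jensen's inequality for the lower bound,

$$1\le2e^{-2/3}\le\int_{-1}^1e^{-2s^2}ds\le Z\le\pi .$$

Let $X_1,\dots,X_N$ be independent with density $\rho$, and let $X_i=0$ for $i>N$.

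**The maximum is large.** On $[-a,a]$ we have $\rho\ge\rho(a)=n^{-r}/Z$. Therefore $\Pr[\max_{i\le N}X_i<a-t]\le e^{-N\rho(a)t}$ for all $t\ge0$. Integrating over $t$,

$$M:=\mathbb E\max_{i\le N}X_i\ge a-\frac{Zn^r}N\ge a-\frac{\pi n^\varepsilon}a=a\Big(1-\frac\pi A\Big)>0 . \tag{D.1}$$

**A smooth selection has small value.** Let $g(x)=f(2x/M)$. This function is $(M/2)$-approximate and has Lipschitz constant $2L/M$. Let $J$ be the Jacobian of $(g_1,\dots,g_N)$ in the first $N$ variables, with the other variables fixed at $0$. It exists almost everywhere, and $\|J\|_{p\to q}\le2L/M$.

We use a standard averaging fact: the diagonal part of $J$ is the mean of $SJS$ over all diagonal sign matrices $S$. By Hölder's inequality and its equality case, the $\ell_p\to\ell_q$ norm of a diagonal matrix is the $\ell_r$ norm of its diagonal. Thus $\|(J_{ii})_{i\le N}\|_r\le2L/M$.

The function $h(s)=(c(s)^{-1/\varepsilon}-c(a)^{-1/\varepsilon})/Z$ vanishes at $\pm a$. It satisfies $h'(s)=-2s\rho(s)$ and $0\le h\le c\rho$. Integration by parts in $X_i$ gives

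$$2\,\mathbb E[X_ig_i(X)]=\mathbb E\Big[\frac{h(X_i)}{\rho(X_i)}J_{ii}\Big]\le\mathbb E\big[c(X_i)|J_{ii}|\big].$$

Sum over $i\le N$, and apply the inequalities of Hölder and Jensen. Since $\mathbb E\,c(X_i)^{r'}=2a/Z$ and $2aN/Z\le4na^2=4n^rA$, we get

$$\mathbb E\langle X,g(X)\rangle\le\frac LM\Big(\frac{2aN}Z\Big)^{1/r'}\le\frac LM\,n^\varepsilon(4A)^{1/r'} . \tag{D.2}$$

**Conclusion.** Because $g$ is $(M/2)$-approximate, the left side of (D.2) is at least $M/2$. Together with (D.1), this gives

$$L\ge\frac{M^2}{2n^\varepsilon(4A)^{1/r'}}\ge\frac12A^{1/r}\Big(1-\frac\pi A\Big)^24^{-1/r'} .$$

Finally, $1/r'\le\varepsilon\le1/A$, so $4^{-1/r'}\ge1-(\ln4)/A$. Since $2\pi+\ln4<8$,

$$L\ge\tfrac12A^{1/r}(1-8/A)\ge\tfrac12A^{1/r}-4 .\qquad\square$$

### D.2 Proof of Corollary 4.4

Let $e_1,e_2$ be standard basis vectors. A $1$-approximate $f$ has $f_1(4e_1)\ge\frac34$ and $f_1(4e_2)\le\frac14$, while $\|4e_1-4e_2\|_p\le8$. Hence $L^{\rm ex}_d\ge\frac1{16}$. With Theorems 3.3 and 4.3, this gives

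$$\max\{\tfrac1{16},\ \tfrac12\Lambda_r(\hat d)-5\}\le L^{\rm ex}_d(p,q)\le L^{\rm wc}_d(p,q)\le2\Lambda_r(d).$$

The corollary follows from (2.2), since $\ln\hat d\ge\frac12\ln d$. $\square$

### D.3 Proof of Proposition 4.5

**The exponential mechanism.** At a point where $f_1=\frac12$, the derivative in the direction $v=(1,-1,\dots,-1)$ has coordinates $\lambda f_iv_i$. So $\mathrm{Lip}_{\infty,1}\ge\lambda$. At $x=se_1$ with $\lambda s=\ln(d/\ln d)$, the loss is

$$s\cdot\frac{d-1}{d-1+d/\ln d}=(1-o(1))\frac{\ln d}\lambda .$$

This loss is at most $\delta$, which proves the first claim.

**PLSoftMax.** By scaling, take $t=1$. We may assume $H_d\ge12$. Choose a sorted $x$ with $x_j-x_{j+1}=1/(jH_d)$. Then $w_j=1/(jH_d)$ for all $j\le d$, and $f_i=\sum_{j\ge i}w_j/j\le2/(iH_d)$. By (C.1) and (C.2) with $Q(s)=s$,

$$\delta\ge\frac12-\int_0^dsG'^2\,ds\ge\frac12-\sum_{i\le d}if_i^2\ge\frac12-\frac4{H_d}.$$

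Theorem 3.4 gives $\mathrm{Lip}_{\infty,1}(\mathrm{PLSoftMax}^1)\ge H_d-3$. The product of these two bounds is at least $\frac12H_d-6$. $\square$
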